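# A sharp SLLN and large deviations for the class cover problem in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Class cover catch digraphs (CCCDs) are used to select prototypes in statistical classification. Wierman and Xiang (2008) proved a Strong Law of Large Numbers (SLLN) for their domination number when both classes have continuous densities on an interval. Ceyhan, Wierman and Xiang (2021) obtained a weak law for bounded continuous densities in higher dimensions. This paper proves the SLLN in every dimension and for every norm, and determines exactly when its limit formula is valid: the singular parts of the two class distributions must be mutually singular. In particular, it suffices that one class has a density. Under the same condition we prove a full large deviation principle.

## 1. Introduction

The class cover problem (CCP) asks how many balls are needed to cover one class of data while avoiding another. Fix a norm $\|\cdot\|$ on $\mathbf R^d$, and let $\mathcal X$ and $\mathcal Y$ be finite families of points, with repetitions allowed. For $x\in\mathcal X$, put $R(x)=\min_{y\in\mathcal Y}\|x-y\|$, with $R(x)=\infty$ if $\mathcal Y$ is empty. The *covering ball* of $x$ is $B(x)=\{z:\|z-x\|<R(x)\}$.

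The *class cover catch digraph* (CCCD) of Priebe et al. (2001) has vertex set $\mathcal X$ and an arc from $x$ to $x'$ whenever $x'\in B(x)$. A vertex *dominates* itself and the vertices in its ball. For $V\subset\mathcal X$, let $\gamma(V)$ be the least number of vertices of $\mathcal X$ that together dominate $V$. The *domination number* is $\Gamma(\mathcal X,\mathcal Y)=\gamma(\mathcal X)$. It counts the prototypes retained by a classifier built from a minimum cover; see Priebe et al. (2003).

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences with distributions $\mu$ and $\nu$. Write $\mathcal X_n=\{X_1,\dots,X_n\}$, $\mathcal Y_m=\{Y_1,\dots,Y_m\}$ and $\Gamma_{n,m}=\Gamma(\mathcal X_n,\mathcal Y_m)$. Throughout, $m=m(n)$ and $m/n\to r\in(0,\infty)$.

For uniform data on an interval, Priebe et al. (2001) computed the distribution of $\Gamma_{n,m}$, DeVinney and Wierman (2002) proved an SLLN, and Xiang and Wierman (2009) proved a central limit theorem. For non-uniform data, Wierman and Xiang (2008) established the following result.

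**Theorem 1.** *If $d=1$ and $\mu,\nu$ have bounded continuous densities $f_X,f_Y$ on $[a,b]$, then*

$$\frac{\Gamma_{n,m}}n\to\int_a^b g\Big(r\frac{f_Y(u)}{f_X(u)}\Big)f_X(u)\,du\quad a.s.,\qquad\text{where } g(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}.$$

They also indicated how to allow finitely many discontinuities or poles, and unbounded intervals. The closest later work is Ceyhan et al. (2021). Using subadditive processes, they proved an SLLN for Poisson points in the plane, deduced a weak law for samples from bounded continuous densities on the unit square, and extended these results to higher dimensions.

## 2. Results and proof sketch

Let $\mu$ and $\nu$ be arbitrary Borel probability measures on $\mathbf R^d$, with Lebesgue decompositions

$$\mu=f_X\,dx+\mu_s,\qquad \nu=f_Y\,dx+\nu_s.$$

For $a,b\ge0$, let $W_h(a,b)$ be the domination number when $\mathcal X$ and $\mathcal Y$ are independent Poisson processes on $[0,h)^d$ with intensities $a$ and $b$. Define

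$$g_d(r)=\lim_{h\to\infty}h^{-d}EW_h(1,r),\qquad L=\int_{\{f_X>0\}}g_d\Big(r\frac{f_Y(x)}{f_X(x)}\Big)f_X(x)\,dx.$$

The proof shows that the limit exists. It may depend on the norm, and $g_1=g$ by comparison with Theorem 1.

**Theorem 2.** *In every dimension and for every norm,*

$$\frac{\Gamma_{n,m}}n\to L\quad a.s.\qquad\text{if and only if}\qquad\mu_s\perp\nu_s.$$

*More precisely:*

(a) *If $\mu_s\perp\nu_s$, then for each $\epsilon>0$ there is $c>0$ such that $P(|\Gamma_{n,m}/n-L|>\epsilon)\le e^{-cn}$ for all large $n$.*

(b) *Otherwise, there is $c>0$ such that $P(\Gamma_{n,m}/n\le L+c)\le e^{-cn}$ for all large $n$.*

**Proof Sketch.** The complete argument is in Sections 3.1–3.4. The proof of Theorem 1 relies on the fact that, on the line, one point changes $\Gamma$ by a bounded amount. This fails in the plane. Put $k$ $Y$-points on a circle and an $X$-point just inside each. Then $\Gamma=k$, but adding an $X$-point at the center gives $\Gamma=1$.

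We replace that fact by a deterministic comparison (Lemma 2). The $X$-points far from $\mathcal Y$ are cheap to cover. An $X$-point that is close to $\mathcal Y$ and lies in a large covering ball is near the boundary of a union of large balls. Such points occupy a small fraction of the volume, wherever the $Y$-points are. Hence large balls matter little, and $\Gamma_{n,m}$ is approximately a sum over small cubes plus the cost of covering the points drawn from $\mu_s$ (Lemma 3).

After Poissonization the cubes are independent, and their sum is close to $nL$ (Lemma 5). The remaining cost is negligible if $\mu_s\perp\nu_s$, and a counting argument shows that it is of order $n$ otherwise (Lemma 4). □

**Remark 1.** The condition $\mu_s\perp\nu_s$ holds whenever either class has a density. No continuity, boundedness, support or moment assumption is needed, so Theorem 2 extends Theorem 1 even when $d=1$.

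We also find the exact exponential rate in part (a). Define

$$\Psi(\theta;a,b)=\lim_{h\to\infty}h^{-d}\log Ee^{\theta W_h(a,b)},$$

$$\Lambda(\theta,s,t)=e^s-1+r(e^t-1)+\int\Psi\big(\theta;e^sf_X(x),re^tf_Y(x)\big)\,dx.\tag{1}$$

**Theorem 3.** *The limit $\Psi$ exists. If $\mu_s\perp\nu_s$, then $\Gamma_{n,m}/n$ satisfies the large deviation principle (LDP) with speed $n$ and convex rate function*

$$I(x)=\sup_{\theta,s,t\in\mathbf R}\{\theta x+s+rt-\Lambda(\theta,s,t)\},$$

*whose unique zero is $L$. If $ab=0$, then $\Psi(\theta;a,b)=0$. If $d=1$ and $a,b>0$, then $\Psi(\theta;a,b)=z-b$, where $z$ is the unique positive solution of*

$$\frac{w(5+4w)}{9z}+\frac{64w(1-w)}{9(4z+3a)}+\frac{(1-w)(3-4w)}{3(z+a)}=\frac1b,\qquad w=e^\theta.\tag{2}$$

When the singular parts overlap, a limit other than $L$ may exist, as it does for two uniform samples on one segment in the plane. However, no other formula can cover all distributions.

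**Theorem 4.** *Let $m=n$.*

(a) *There is a residual set of atomless distributions $\mu$ on $[0,1]$, in the weak topology, for which the choice $\nu=\mu$ gives*

$$\liminf_{n\to\infty}\frac{E\Gamma_{n,n}}n\le g(1)<\limsup_{n\to\infty}\frac{E\Gamma_{n,n}}n.$$

*For these, $\Gamma_{n,n}/n$ does not converge even in distribution.*

(b) *In the Euclidean plane there are compactly supported atomless $\mu,\nu$ for which no constants $a_n$ make $\Gamma_{n,n}/n-a_n$ tend to zero in probability.*

**Remark 2.** Several of our tools come from earlier work. Subdivision into cubes is the standard approach to Euclidean optimization problems (Yukich, 1998). Mitsche and Penrose (2021) use it to prove an SLLN for domination in random geometric graphs with general distributions; there all balls have the same radius. Seppäläinen and Yukich (2001) derive LDPs from near additivity. Lemma 1 is the familiar cone argument for nearest neighbors (see Stone, 1977), versions of which are known for CCCDs. Inequality (3) goes back to Kneser (1951), and the count in Lemma 4(b) is in the spirit of sample compression (Littlestone and Warmuth, 1986).

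## 3. Detailed proof

### 3.1. Deterministic estimates

We repeatedly use one observation. If all points of $V\subset\mathcal X$ have $R(x)>\ell$, then a maximal subset of $V$ with mutual distances at least $\ell$ dominates $V$. We call such a subset an *$\ell$-net*.

**Lemma 1.** *There is $\kappa$, depending only on the norm, with the following property. If every $x\in V\subset\mathcal X$ has $R(x)>0$ and has a nearest $Y$-point in $\mathcal Y_0\subset\mathcal Y$, then $\gamma(V)\le\kappa|\mathcal Y_0|$.*

**Proof.** Partition the unit sphere into $\kappa$ sets of diameter less than 1. Group the points of $V$ by a chosen nearest point $y\in\mathcal Y_0$ and by the set containing their direction from $y$. Within a group, let $x=y+su$ be farthest from $y$ and let $x'=y+tu'$ be another member, where $u,u'$ are unit vectors. Then

$$\|x-x'\|\le(s-t)+t\|u-u'\|<s=R(x).$$

So one vertex dominates each group. □

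A *cell* is a cube $z+[0,1)^d$ with $z\in\mathbf Z^d$. In the next lemma, subscripts on $R$, $B$ and $\gamma$ indicate the configuration.

**Lemma 2.** *There are $C_0$ and $h_0$, depending only on the norm, such that the following holds for $h\ge h_0$ and $\epsilon_h=C_0h^{-1/3}$. Let $(\mathcal X^1,\mathcal Y^1)$ and $(\mathcal X^2,\mathcal Y^2)$ be configurations that agree in a translate $Q$ of $[0,h)^d$, and let $V$ consist of their $X$-points in $Q$. Suppose $S\subset\mathcal X^1$ dominates $V$ in the first digraph, and put*

$$S_Q=\{x\in S\cap Q:B_1(x)\subset Q\}.$$

*Then there is a union $U$ of at most $\epsilon_hh^d$ cells such that*

$$\gamma_2(V)\le|S_Q|+\epsilon_hh^d+|V\cap U|.$$

**Proof.** For a nonempty finite set $F$, let $v(t)=\operatorname{vol}\{u:\operatorname{dist}(u,F)<t\}$. Then

$$v(\lambda t)\ge\lambda^dv(t),\qquad0<\lambda\le1.\tag{3}$$

Indeed, assign every point of $\mathbf R^d$ to its nearest member of $F$, breaking ties by a fixed order. By the triangle inequality, each resulting region is star-shaped about its member of $F$. Contracting each region by $\lambda$ about that member gives (3).

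Put $\ell=h^{1/3}$ and $K=h^{2/3}$. We treat the points $z\in V$ in four successive classes.

*Class 1: $\operatorname{dist}(z,Q^c)\le2K$.* These points lie in $O(Kh^{d-1})=O(h^{d-1/3})$ cells, which we put in $U$.

*Class 2: $R_2(z)>\ell$.* In the second digraph these points are dominated by an $\ell$-net, whose size is $O((h/\ell)^d)=O(h^{d-1/3})$.

Every remaining $z$ is within distance $\ell$ of some $y_z\in\mathcal Y^2$. This point lies in $Q$, so it also belongs to $\mathcal Y^1$. Choose $x\in S$ dominating $z$ in the first digraph.

*Class 3: $R_1(x)\le K$.* This includes the case $x=z$. The closed ball of radius $K$ about $x$ lies in $Q$. Hence $x\in S_Q$ and $R_2(x)=R_1(x)$, so $x$ also dominates $z$ in the second digraph.

*Class 4: $K<R_1(x)<\infty$.* Contract $B_1(x)$ about $z$ by the factor $K/R_1(x)$. The result is an open ball of radius $K$ that contains $z$. By convexity it lies in $B_1(x)$, so it misses $\mathcal Y^1$. Let $F$ be the set of centers of these balls, over all $z$ in Class 4. For each such $z$ we have $\operatorname{dist}(y_z,F)\ge K$, and therefore

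$$K-\ell\le\operatorname{dist}(z,F)<K.$$

Let $c$ be the diameter of a cell. By (3), the number of cells containing a point of Class 4 is at most

$$v(K+c)-v(K-\ell-c)\le\frac{d(\ell+2c)}{K+c}\,v(K+c)=O(h^{d-1/3}).$$

Here $v(K+c)=O(h^d)$ because $F$ lies within distance $K$ of $Q$. We put these cells in $U$ as well.

Together, $S_Q$, the net and $V\cap U$ dominate $V$ in the second digraph. □

### 3.2. Reduction to blocks

Fix a Lebesgue-null Borel set $\Sigma$ carrying $\mu_s$ and $\nu_s$. Call a sample point *singular* if it lies in $\Sigma$, and *regular* otherwise. Let $\Gamma^s_{k,l}=\gamma(\mathcal X_k\cap\Sigma)$, computed in the digraph of $(\mathcal X_k,\mathcal Y_l)$.

The digraph is unchanged by dilations, so we now rescale. At stage $n$, the *cells* are the cubes $n^{-1/d}(z+[0,1)^d)$ and the *blocks* are the cubes $hn^{-1/d}(z+[0,1)^d)$, for $z\in\mathbf Z^d$. Summing over all blocks, define

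$$H_{k,l}=\sum_Q\Gamma\big((\mathcal X_k\cap Q)\setminus\Sigma,\ (\mathcal Y_l\cap Q)\setminus\Sigma\big).$$

This quantity depends on $n$ and $h$.

**Lemma 3.** *Let $\mu,\nu$ be arbitrary and let $\epsilon,A,T>0$. For every sufficiently large $h$ there is $\delta>0$ such that, for all large $n$, with probability at least $1-e^{-An}$,*

$$|\Gamma_{k,l}-\Gamma^s_{k,l}-H_{k',l'}|\le\epsilon n$$

*simultaneously for all $k,l,k',l'\le Tn$ with $|k-k'|+|l-l'|\le\delta n$.*

**Proof.** We consider only sample points with index at most $Tn$. For $\alpha>0$, a set of probability at most $p$ receives more than $\alpha n$ points of a given class with probability at most

$$2^{Tn}p^{\alpha n}.\tag{4}$$

Choosing $p$ small makes this decay at any prescribed exponential rate. We discard a bounded number of events, each of probability at most $e^{-(A+1)n}$.

By (4), there is a closed cube $D$ such that we may assume:

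(i) At most $\epsilon n$ $X$-points lie outside $D$.

Only $O(n)$ cells meet $D$, so they have $2^{O(n)}$ unions. Also, $\sup\{\int_Uf_X:\operatorname{vol}U\le\eta\}\to0$ as $\eta\to0$. By (4) and a union bound, there is $\eta>0$ such that we may assume:

(ii) Every union of at most $\eta n$ cells contains at most $\epsilon n$ of the regular $X$-points in $D$.

Take any $h\ge h_0$ with $\epsilon_h\operatorname{vol}D\le\min(\epsilon,\eta)$, and put $\delta=\eta/(h+2)^d$. A block meets at most $(h+2)^d$ cells, so (ii) implies:

(iii) Every union of at most $\delta n$ blocks contains at most $\epsilon n$ of the regular $X$-points in $D$.

By (4) and inner regularity, there is a compact $\Sigma_0\subset\Sigma$ such that we may assume that $\Sigma\setminus\Sigma_0$ contains at most $\delta n/2$ sample points. The set $\Sigma_0\cup\partial D$ is compact and Lebesgue-null. The volumes of its shrinking neighborhoods therefore tend to zero, so it meets $o(n)$ blocks.

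Call a block *good* if it lies in $D$ and contains no singular point of either class. For large $n$, at most $\delta n$ blocks meeting $D$ fail to be good. By (i) and (iii), at most $2\epsilon n$ regular $X$-points lie outside the good blocks. Thus the part $H^*$ of $H_{k,l}$ that comes from good blocks satisfies

$$0\le H_{k,l}-H^*\le2\epsilon n.$$

There are at most $nh^{-d}\operatorname{vol}D$ good blocks. If Lemma 2 is applied to each of them, the sets $U$ comprise at most $\eta n$ cells in all. By (ii), the error terms then sum to at most $2\epsilon n$. We apply the lemma in both directions.

First, let configuration 1 be the restriction of $(\mathcal X_k,\mathcal Y_l)$ to $Q$, with $S$ a minimum dominating set, and let configuration 2 be the whole sample. Let the regular points outside good blocks dominate themselves. This gives

$$\Gamma_{k,l}\le\Gamma^s_{k,l}+H^*+4\epsilon n.$$

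Next, interchange the two configurations and let $S$ be a minimum dominating set for the whole sample. The sets $S_Q$ for good $Q$ are disjoint, and their members dominate no singular point. At least $\Gamma^s_{k,l}$ members of $S$ therefore lie outside these sets. Hence

$$H^*\le\sum_{Q\text{ good}}|S_Q|+2\epsilon n\le\Gamma_{k,l}-\Gamma^s_{k,l}+2\epsilon n.$$

The last three displays give $|\Gamma_{k,l}-\Gamma^s_{k,l}-H_{k,l}|\le4\epsilon n$.

Finally, passing from $(k,l)$ to $(k',l')$ affects at most $\delta n$ blocks. Each affected term lies between zero and the number of regular $X$-points in its block. So (i) and (iii) give $|H_{k,l}-H_{k',l'}|\le2\epsilon n$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. □

### 3.3. Singular parts

**Lemma 4.** (a) *If $\mu_s\perp\nu_s$ and $\epsilon,A,T>0$, then for all large $n$,*

$$P\Big(\max_{k,l\le Tn}\Gamma^s_{k,l}>\epsilon n\Big)\le e^{-An}.$$

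(b) *If $\mu_s$ and $\nu_s$ are not mutually singular, there is $c>0$ such that $P(\Gamma^s_{n,m}\le cn)\le e^{-cn}$ for all large $n$.*

**Proof.** (a) Choose a compact $\Sigma_0\subset\Sigma$ with $\nu(\Sigma_0)=0$ and $\mu(\Sigma\setminus\Sigma_0)$ small. Then choose $\rho>0$ so that the closed $\rho$-neighborhood of $\Sigma_0$ has small $\nu$-measure. By (4), these choices can be made so that, with the required probability, at most $\epsilon n$ $X$-points lie in $\Sigma\setminus\Sigma_0$ and at most $\epsilon n$ $Y$-points lie in that neighborhood. Almost surely no $Y$-point lies in $\Sigma_0$.

Fix $k,l\le Tn$. The $X$-points in $\Sigma_0$ with $R(x)>\rho$ are dominated by a $\rho$-net of bounded size. Those with $R(x)\le\rho$ need at most $\kappa\epsilon n$ vertices, by Lemma 1. Thus $\Gamma^s_{k,l}\le(1+\kappa)\epsilon n+O(1)$, uniformly in $k$ and $l$. Since $\epsilon$ is arbitrary, (a) follows.

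(b) The measure $\sigma=\mu_s\wedge\nu_s$ has total mass $p>0$. Generate each sample point by marking it with probability $p$. Draw marked points from $\sigma/p$, and unmarked points from the normalized remainder of their class distribution. Put $j=\lfloor p\min(1,r)n/2\rfloor$. Except with exponentially small probability, each class has at least $j$ marked points.

Condition on marks with this property. List the first $j$ marked points of each class in uniformly random order as $\xi_1,\dots,\xi_{2j}$. Condition also on this list and on all the other sample points. The set $\Pi$ of indices belonging to $X$-points is still uniform over the $\binom{2j}{j}\ge2^j$ possibilities.

Suppose $\Gamma^s_{n,m}\le u$, where $u=\lfloor cn\rfloor\le n$. Since the $\xi_i$ are singular, some $u$ vertices dominate $\{\xi_i:i\in\Pi\}$. Their balls contain no $\xi_i$ with $i\notin\Pi$. The vertices come from a fixed list of $n+j\le2n$ candidates, namely the $\xi_i$ and the other $X$-points.

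Go through the chosen vertices in the order of that list. For each, record whether its radius is zero and how many previously undominated $\xi_i$ it dominates. A vertex of radius zero dominates only itself. For any other vertex, the recorded number determines the newly dominated indices, because concentric balls are nested. So the chosen vertices and the record determine $\Pi$.

The recorded numbers sum to $j$. The number of sets $\Pi$ for which $\Gamma^s_{n,m}\le u$ is therefore at most

$$\binom{2n}{u}2^u\binom{j+u}{u}\le2^u\binom{2n}{u}^2.$$

For small $c$ and large $n$, this is at most $2^{j/2}$. The conditional probability is then at most $2^{-j/2}$, and (b) follows after decreasing $c$. □

### 3.4. The strong law

Let $N$ and $M$ be Poisson variables with means $n$ and $rn$, independent of each other and of the samples. Put

$$Z_n^h=n^{-1}(H_{N,M},N,M),\qquad L_h=\int h^{-d}EW_h\big(f_X(x),rf_Y(x)\big)\,dx.$$

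Let $\Psi_h(\theta;a,b)=h^{-d}\log Ee^{\theta W_h(a,b)}$, and define $\Lambda_h$ by (1) with $\Psi_h$ in place of $\Psi$. A domination number is at most the number of $X$-points, so

$$0\le h^{-d}EW_h(a,b)\le a,\qquad|\Psi_h(\theta;a,b)|\le(e^{|\theta|}-1)a.\tag{5}$$

**Lemma 5.** *For all $\mu,\nu,h$ and $\lambda=(\theta,s,t)$,*

$$n^{-1}\log Ee^{n\langle\lambda,Z_n^h\rangle}\to\Lambda_h(\lambda).$$

*The function $\Lambda_h$ is finite and differentiable on $\mathbf R^3$, and $\nabla\Lambda_h(0)=(L_h,1,r)$.*

**Proof.** We have

$$Ee^{\theta H_{N,M}+sN+tM}=e^{n(e^s-1)+rn(e^t-1)}\,E'e^{\theta H_{N,M}},$$

where under $E'$ the means of $N$ and $M$ are $ne^s$ and $rne^t$. The regular points then form independent Poisson processes with intensities $na(\cdot)$ and $nb(\cdot)$, where $a=e^sf_X$ and $b=re^tf_Y$.

Let $Q_n(x)$ be the block containing $x$, and let $H(x)$ be its term in $H_{N,M}$. The blocks are independent and have volume $h^d/n$, so

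$$n^{-1}\log E'e^{\theta H_{N,M}}=\int h^{-d}\log E'e^{\theta H(x)}\,dx.\tag{6}$$

By Lebesgue's differentiation theorem, for almost every $x$,

$$n\int_{Q_n(x)}\big(|a(u)-a(x)|+|b(u)-b(x)|\big)\,du\to0.$$

For such $x$, the processes in $Q_n(x)$ can be coupled to agree, with probability tending to one, with homogeneous processes of intensities $na(x)$ and $nb(x)$. Hence $H(x)$ converges in law to $W_h(a(x),b(x))$.

Let $\bar a_n(x)$ be the average of $a$ over $Q_n(x)$. Then $H(x)$ is bounded by a Poisson variable of mean $h^d\bar a_n(x)$. It follows that the integrand in (6) tends to $\Psi_h(\theta;a(x),b(x))$ and has absolute value at most $(e^{|\theta|}-1)\bar a_n(x)$. Since $\bar a_n\to a$ almost everywhere and $\int\bar a_n=\int a$, the generalized dominated convergence theorem gives the stated limit.

Finally, $\Lambda_h=\int\phi_x\,dx$, where $h^d\phi_x$ is the joint cumulant generating function of $W_h(f_X(x),rf_Y(x))$ and the two associated point counts. Each $\phi_x$ is smooth and convex, and the integral is finite by (5). Monotonicity of difference quotients lets us take partial derivatives under the integral. A finite convex function with all partial derivatives is differentiable, and the gradient at zero is as stated. □

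**Proof of Theorem 2.** Let $\epsilon>0$, and apply Lemma 3 with $A=1$ and $T=r+2$. For any fixed $\delta>0$, we have $N,M\le Tn$ and $|N-n|+|M-m|\le\delta n$ except with exponentially small probability. By Lemma 5 and Chernoff's bound, $P(|H_{N,M}/n-L_h|>\epsilon)$ is also exponentially small. Thus for each sufficiently large $h$ there is $c>0$ such that

$$P\Big(\Big|\frac{\Gamma_{n,m}-\Gamma^s_{n,m}}n-L_h\Big|>2\epsilon\Big)\le e^{-cn}\quad\text{for all large }n.\tag{7}$$

The variable $\Gamma_{n,m}-\Gamma^s_{n,m}$ does not depend on $h$. So $|L_h-L_{h'}|\le4\epsilon$ for all large $h$ and $h'$, and $L_h$ converges as $h\to\infty$.

Taking $\mu=\nu$ uniform on the unit cube shows that $g_d(r)$ exists for every $r>0$. Also $g_d(0)=0$, since $W_h(a,0)\le1$. For $a>0$, dilation gives

$$W_h(a,b)\overset{\mathrm{law}}=W_{ha^{1/d}}(1,b/a).\tag{8}$$

By (5), (8) and dominated convergence, $L_h\to L$ for all $\mu$ and $\nu$.

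It now follows from (7) that $(\Gamma_{n,m}-\Gamma^s_{n,m})/n$ lies outside any given neighborhood of $L$ with exponentially small probability. Parts (a) and (b) follow from the corresponding parts of Lemma 4. The Borel–Cantelli lemma gives the almost sure statement. □

### 3.5. Large deviations

For random vectors $Z_n$, write $|\cdot|$ for the maximum norm and define

$$J^-(z)=-\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^{-1}\log P(|Z_n-z|<\delta).$$

Define $J^+\ge J^-$ in the same way with $\liminf$. Let $\Phi_n(\lambda)=n^{-1}\log Ee^{n\langle\lambda,Z_n\rangle}$, and let $*$ denote the Legendre transform. We use three results from Dembo and Zeitouni (1998).

- **(D1)** If $\Phi_n$ converges to an everywhere finite and differentiable $\Phi$, the LDP holds with good rate function $\Phi^*$ (Theorem 2.3.6).
- **(D2)** If $J^-=J^+$ and $Z_n$ is exponentially tight, the LDP holds with this common function as a good rate function (Theorem 4.1.11 and Lemma 1.2.18).
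- **(D3)** If the LDP holds with a good convex rate function $J$, and $\limsup_n\Phi_n(\lambda)<\infty$ for all $\lambda$, then $\Phi=\lim_n\Phi_n$ exists and $J=\Phi^*$ (Theorem 4.5.10).

**Proof of Theorem 3.** Assume $\mu_s\perp\nu_s$ and put $Z_n=n^{-1}(\Gamma_{N,M},N,M)$. Given $\epsilon,A>0$, apply Lemmas 3 and 4(a) with $T$ large enough to control the Poisson tails. For each sufficiently large $h$,

$$P(|Z_n-Z_n^h|>\epsilon)\le e^{-An}\quad\text{for all large }n.\tag{9}$$

By Lemma 5 and (D1), $Z_n^h$ satisfies the LDP with convex rate function $\Lambda_h^*$.

*Step 1: Poisson sample sizes.* We claim that for $z=(z_1+z_2)/2$,

$$J^+(z)\le\beta:=\tfrac12\big(J^-(z_1)+J^-(z_2)\big).\tag{10}$$

We may assume $\beta<\infty$. Fix $\epsilon>0$ and $A>2\beta$, and take $h$ as in (9). Then for $i=1,2$,

$$\limsup_nn^{-1}\log P(|Z_n^h-z_i|\le2\epsilon)\ge-J^-(z_i).$$

The LDP upper bound gives a point $z_i'$ within $2\epsilon$ of $z_i$ with $\Lambda_h^*(z_i')\le J^-(z_i)$. By convexity, $\Lambda_h^*\le\beta$ at the midpoint of $z_1'$ and $z_2'$. The LDP lower bound and (9) now give

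$$\liminf_nn^{-1}\log P(|Z_n-z|<4\epsilon)\ge-\beta.$$

This proves (10).

Taking $z_1=z_2$ shows that $J^+=J^-=:J$. Since $0\le\Gamma_{N,M}\le N$, the sequence $Z_n$ is exponentially tight, and (D2) gives the LDP. The function $J$ is lower semicontinuous and, by (10), midpoint convex. It is therefore convex, and (D3) gives $J=\Phi^*$.

*Step 2: identification of $\Phi$.* Fix $\lambda=(\theta,s,t)$. Both $n|\langle\lambda,Z_n\rangle|$ and $n|\langle\lambda,Z_n^h\rangle|$ are bounded by a constant times $N+M$. So there is $C$, independent of $n$ and $h$, such that $e^{n\langle\lambda,Z_n\rangle}$ and $e^{n\langle\lambda,Z_n^h\rangle}$ have means at least $e^{-Cn}$ and second moments at most $e^{2Cn}$. By (9) and the Cauchy–Schwarz inequality,

$$Ee^{n\langle\lambda,Z_n\rangle}\le e^{|\theta|\epsilon n}Ee^{n\langle\lambda,Z_n^h\rangle}+e^{(C-A/2)n}.$$

The same holds with $Z_n$ and $Z_n^h$ interchanged. Taking $A>4C$ gives $|\Phi(\lambda)-\Lambda_h(\lambda)|\le|\theta|\epsilon$ for all large $h$. Thus $\Lambda_h\to\Phi$.

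The uniform case with $s=t=0$ shows that $\Psi(\theta;1,r)$ exists for every $r>0$. By (8), $\Psi(\theta;a,b)$ exists for all $a,b>0$. If $ab=0$, then $W_h\le1$ and $\Psi=0$. Dominated convergence, using (5), gives $\Phi=\Lambda$.

*Step 3: fixed sample sizes.* Let $\epsilon,A>0$. Use Lemmas 3 and 4(a) to compare both $\Gamma_{k,l}$ and $\Gamma_{n,m}$ with $H_{n,m}$. This gives $\delta\in(0,\epsilon)$ such that, for large $n$ and outside an event of probability at most $e^{-An}$,

$$|\Gamma_{k,l}-\Gamma_{n,m}|\le\epsilon n\quad\text{whenever }|k-n|<\delta n\text{ and }|l-rn|<\delta n.$$

The event $\{|N-n|<\delta n,\ |M-rn|<\delta n\}$ is independent of $\Gamma_{n,m}$, and its probability tends to one. Hence, for $x\in\mathbf R$, $z=(x,1,r)$ and large $n$,

$$\tfrac12P(|\Gamma_{n,m}/n-x|<\epsilon)\le P(|Z_n-z|<2\epsilon)+e^{-An},$$

$$P(|Z_n-z|<\delta)\le P(|\Gamma_{n,m}/n-x|<2\epsilon)+e^{-An}.$$

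Take exponential rates, let $A\to\infty$, and then let $\epsilon\to0$. Both local rates of $\Gamma_{n,m}/n$ at $x$ equal $J(x,1,r)=\Lambda^*(x,1,r)=I(x)$. Since $0\le\Gamma_{n,m}/n\le1$, (D2) gives the LDP. Theorem 2(a) shows that $I(x)=0$ exactly when $x=L$.

*Step 4: one dimension.* No covering ball crosses a $Y$-point, so $\Gamma$ is additive over the intervals cut out by $\mathcal Y$. An end interval contributes 1 if it contains an $X$-point, and 0 otherwise. Priebe et al. (2001) proved that an inner gap containing $k\ge1$ independent uniform $X$-points contributes 1 with probability $\frac59+\frac49\,4^{-(k-1)}$, and 2 otherwise. If $k$ is Poisson with mean $v$, the contribution $\alpha$ therefore satisfies

$$\varphi(v):=Ew^\alpha=\frac{w(5+4w)}9+\frac{16w(1-w)}9e^{-3v/4}+\frac{(1-w)(3-4w)}3e^{-v}.\tag{11}$$

Let $W_h'$ be the total contribution of the inner gaps to $W_h(a,b)$, so that $|W_h-W_h'|\le2$. For $z>0$, put

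$$q(z)=b\int_0^\infty e^{-zu}\varphi(au)\,du.$$

Summing over the number of inner gaps gives

$$\int_0^\infty e^{-(z-b)h}\,Ew^{W_h'}\,dh=\frac1z+\frac b{z^2}\sum_{k\ge0}q(z)^k.$$

The function $\varphi$ lies between two positive constants, so $q$ decreases continuously and strictly from $\infty$ to 0. The right side is finite exactly when $q(z)<1$. The left side is finite for $z-b>\Psi$ and infinite for $z-b<\Psi$. Hence $\Psi+b$ is the unique positive solution of $q(z)=1$. By (11), this is equation (2). □

### 3.6. Counterexamples

**Proof of Theorem 4(a).** By (11), an inner gap of length $v$ in $W_h(1,1)$ has mean contribution

$$\bar\alpha(v)=\tfrac{13}9-\tfrac{16}9e^{-3v/4}+\tfrac13e^{-v}.$$

Each end interval contributes $\frac12+o(1)$ in mean. So, as $h\to\infty$,

$$EW_h(1,1)=1+\int_0^h(h-v)e^{-v}\bar\alpha(v)\,dv+o(1)=\frac{25}{42}h+\frac{31}{588}+o(1).$$

Since $g(1)=25/42$, we can fix an integer $h$ and a number $\beta$ with

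$$g(1)<\beta<h^{-1}\big(EW_h(1,1)-3e^{-h}\big).$$

Let $\mu=\nu$ be the equal mixture of uniform distributions on $k$ intervals, separated by distances greater than all their lengths. Take $n=hk$. Let $\Gamma_i$ be the domination number of the points in interval $i$ alone, and let $k_0$ count the intervals without $Y$-points.

In an interval containing a $Y$-point, the covering balls are those of its own subproblem, and they reach no other interval. A ball from outside can enter such an interval only in an end piece facing a neighboring interval without $Y$-points. One vertex dominates that end piece. It follows that

$$\Gamma_{n,n}\ge\sum_{i=1}^k\Gamma_i-3k_0.$$

As $k\to\infty$, the two counts in an interval converge to independent Poisson variables of mean $h$, with bounded second moments. Thus $E\Gamma_i\to EW_h(1,1)$ and $Ek_0/k\to e^{-h}$. So $E\Gamma_{n,n}/n>\beta$ for all large $k$, wherever the intervals are placed. Such mixtures, with $k$ above any given bound, are weakly dense.

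For fixed $n$, the function $\Gamma_{n,n}$ is bounded and locally constant off finitely many hyperplanes in $\mathbf R^{2n}$. So $\mu\mapsto E\Gamma_{n,n}$ is weakly continuous at every absolutely continuous $\mu$. For each $j$, the set

$$\{\mu:E\Gamma_{n,n}/n>\beta\text{ for some }n\ge j\}$$

therefore has dense interior. The same is true of

$$\{\mu:E\Gamma_{n,n}/n<g(1)+1/j\text{ for some }n\ge j\},$$

since by Theorem 2 its interior contains every absolutely continuous $\mu$. The measures with no atom of mass at least $1/j$ also form a dense open set. Intersecting these sets over $j$ gives the required residual set, which is dense by Baire's theorem. As $\Gamma_{n,n}/n$ is bounded, convergence in distribution would force convergence of its mean. □

**Proof of Theorem 4(b).** Let $U$ be uniform on $[0,1]$. Let $\mu$ be the equal mixture of the laws of $(U,0)$ and $(U,1+U^2/4)$. Let $\nu$ be the equal mixture of the laws of $(U,0)$ and $(0,2+U^2)$. We ignore the event, of vanishing probability, that one of the two components of $\nu$ receives no point.

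Call $[0,1]\times\{0\}$ the *base*, and let $\Gamma^0$ be the domination number of the points on it. The $X$-points on the base have their nearest $Y$-points on the base. By Theorem 1, $\Gamma^0/n\to g(1)/2$ in probability. The $X$-points on the parabola have radii at least 1, so a bounded number of vertices dominates them.

Let $(0,2+\tau^2)$ be the lowest $Y$-point off the base. Then $P(n\tau>t)\to e^{-t/2}$. A point $(u,v)$ of the parabola satisfies $u^2+(2-v)^2=v^2$. Its covering ball therefore meets the horizontal axis in an open interval centered at $u$. The radius of this interval is the smaller of two numbers: the distance from $(u,0)$ to the nearest $Y$-point, and

$$\big(2\tau^2(2-v)+\tau^4\big)^{1/2}\in[\tau,2\tau].$$

Divide the base into $n$ equal intervals. Call one *favorable* if, after it is rescaled to $[0,1]$:

- it contains exactly two $Y$-points, one in $[0,0.1]$ and one in $[0.9,1]$;
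- it contains exactly two $X$-points, one in $[0.2,0.3]$ and one in $[0.7,0.8]$;
- some $X$-point on the parabola has abscissa in $[0.49,0.51]$.

The probability that a given interval is favorable has a positive limit. Moving one sample point changes the number of favorable intervals by at most 2, so its variance is $O(n)$ by the Efron–Stein inequality. For some $c>0$, there are thus at least $cn$ favorable intervals with probability tending to one.

Each favorable interval contains a gap contributing 2 to $\Gamma^0$. If $n\tau>1$, one ball centered on the parabola covers both $X$-points of that gap. Hence, with probability bounded away from zero,

$$\Gamma_{n,n}\le\Gamma^0-cn+O(1).\tag{12}$$

Now put $\epsilon=c/8$. Call an $X$-point on the base *crowded* if another such point lies within distance $4\epsilon/n$. The expected number of crowded points is at most $2\epsilon n$. So there are at most $4\epsilon n$ of them with probability at least $1/2$, and this event is independent of $\tau$.

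If $n\tau\le\epsilon$, a ball centered on the parabola that covers an uncrowded base point covers no other base point. Take a minimum dominating set. Replace each vertex on the parabola by the uncrowded base point it covers, or delete it if there is none, and then add all crowded points. The result lies on the base and dominates it. Hence, again with probability bounded away from zero,

$$\Gamma_{n,n}\ge\Gamma^0-cn/2.\tag{13}$$

Since $\Gamma^0/n$ converges in probability to a constant, (12) and (13) rule out concentration of $\Gamma_{n,n}/n$ about any deterministic sequence. □

## 4. Summary

The limit formula of Wierman and Xiang (2008), with $g_d$ in place of $g$, holds almost surely in every finite-dimensional normed space exactly when the singular parts of the class distributions are mutually singular (Theorem 2). Under that condition the domination number satisfies an LDP, with a rate function that in one dimension is determined by an explicit algebraic equation (Theorem 3). Without it, the limit can fail to exist on the line, and concentration can fail in the plane (Theorem 4).

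We have not determined $g_d$ for $d\ge2$, nor whether it is concave. Strict concavity would give $L<g_d(r)$ for any two different densities. By Theorem 2, comparing $\Gamma_{n,m}/n$ with $g_d(r)$ would then give a consistent two-sample test in every dimension.
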